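# A phase transition for optimal adjustment sets in random causal graphs with hidden variables

Claude

*Autonomous unpublished manuscript*

## Abstract

With hidden variables, a causal graph need not have an adjustment set that is optimal for all distributions. Runge (2021) characterized the graphs that do, and found that 93% of his small random configurations were among them. The present work asks whether this persists in large graphs. For random directed acyclic graphs with mean degree $c$ and hidden fraction $\lambda$, the limiting probability that an optimal set exists is determined exactly. It equals one if and only if $c\le c_*(\lambda)$, where $c_*(\lambda)$ is the first zero of the solution of an explicit linear differential equation, and it decays exponentially in $c$. All six of Runge's settings of $(c,\lambda)$ lie above the threshold, and their limits average less than one half. At the same threshold his O-set starts, with positive probability, to contain a positive fraction of all variables and to inflate the variance by arbitrarily large factors. Nevertheless, at every $c$ a pruned O-set, computed from the graph alone, asymptotically matches the variance of the best valid set, simultaneously for all linear Gaussian models with bounded parameters.

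## 1 Introduction

A causal graph usually admits many valid adjustment sets, and their estimators differ in variance. Without hidden variables, one set is best for all distributions (Henckel et al., 2022; Rotnitzky and Smucler, 2020; Witte et al., 2020). With hidden variables this *graphical optimality* can fail.

**Previous work** decides the matter one graph at a time. Smucler et al. (2022) gave a sufficient condition. Runge (2021) gave a necessary and sufficient one, together with a candidate set, the O-set. Kim et al. (2026) showed that the same condition governs the nonparametric variance and that deciding it is coNP-complete.

The only evidence I know on how often the condition holds is Runge's experiment. It held in 93% of 12,000 random configurations with at most 40 nodes, which suggested that graphical optimality may be common. Runge also proposed the O-set as a default for automated analyses, whether or not the condition holds.

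The **first contribution** here is the exact probability of graphical optimality in large sparse random graphs, and its phase transition (Theorems 1 and 2). The transition is caused by the percolation of hidden confounding. The **second contribution** concerns the cost of failure. Above the threshold the O-set can be very inefficient, whereas a pruned version is asymptotically as good as an oracle that knows the distribution (Theorems 3 and 4). Proofs are in the Appendix.

### 1.1 Preliminaries and problem setting

Let $\mathcal G$ be a directed acyclic graph (DAG) whose nodes are marked observed or hidden. Let $X\ne Y$ be observed with $X\in an(Y)$, and let $\mathbf M$ be the set of interior nodes of directed paths from $X$ to $Y$. A node is its own ancestor and descendant. Juxtaposition denotes union. The *core* is the marked subgraph on $\mathbf K=an(Y)$.

The *reduced graph* $\mathcal H$ is obtained by deleting $des(Y\mathbf M)\setminus Y\mathbf M$, deleting the edges from $X$ into $Y\mathbf M$, and marking $\mathbf M$ hidden (compare Witte et al., 2020). A set $\mathbf Z$ is *valid* if and only if it consists of observed nodes of $\mathcal H$ other than $X,Y$ and d-separates $X$ from $Y$ in $\mathcal H$ (van der Zander et al., 2019, Thm. 1).

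The following notions refer to $\mathcal H$.

- A hidden node *feeds* an observed node if it has a directed path to it with hidden interior.
- Two observed nodes are *spouses*, $u\leftrightarrow v$, if some node feeds both. The connected components of $\leftrightarrow$ are the *districts*. The districts of $\mathcal H[\mathbf K]$ are the *core districts*.
- For observed $u,v$, write $u\in\overline{pa}(v)$ and $v\in\overline{ch}(u)$ if $u$ has a directed path to $v$ with hidden, possibly empty, interior.
- $\mathrm{bl}(\mathbf D)=(\mathbf D\cup\overline{pa}(\mathbf D))\setminus\{Y\}$.

Let $\mathbf{vancs}$ be the set of observed nodes of $\mathcal H[\mathbf K]$ other than $X,Y$. Runge's *O-set* is $\mathbf O=\mathrm{bl}(\mathbf C)$. Here $\mathbf C$ consists of $Y$ and the nodes reached from it by bidirected paths on which every further node lies in $\mathbf{vancs}$ or is d-separated from $X$ by $\mathbf{vancs}$.

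The *adjustment information* is the difference of mutual informations $J_{\mathbf Z}=I_{\mathbf Z;Y|X}-I_{X;\mathbf Z}$. *Graphical optimality* holds if one valid set maximizes $J$ for all distributions that are consistent with $\mathcal G$ and have finite informations. In a linear Gaussian model the least squares estimator has asymptotic variance proportional to $e^{-2J_{\mathbf Z}}$. This variance and the *loss* of $\mathbf Z$ are
$$\mathrm{av}(\mathbf Z)=\frac{\operatorname{Var}(Y|X\mathbf Z)}{\operatorname{Var}(X|\mathbf Z)},\qquad L(\mathbf Z)=\frac{\mathrm{av}(\mathbf Z)}{\min_{\mathbf Z'\text{ valid}}\mathrm{av}(\mathbf Z')}.$$

**Assumptions 1 (Random setting).** Fix $c>0$ and $0<\lambda<1$. Node $i\in\{1,\dots,n\}$ has *height* $s_i=ci/n$. Independently, each node is hidden with probability $\lambda$, and each pair of nodes is joined with probability $c/n$ by an edge pointing downwards. The pair $(X,Y)$ is uniform. We condition on one of two events.

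- *Plain design:* $X$ and $Y$ are observed, $X\in an(Y)$, and a valid set exists.
- *Confounded design:* in addition the empty set is not valid, as in Runge's experiment.

Results hold for both designs unless stated otherwise. "W.h.p." means with probability tending to one as $n\to\infty$.

## 2 Optimal adjustment sets in random graphs

### 2.1 Definition of the pruned O-set

For a set $\mathbf S$ of observed nodes of $\mathcal H$, let $\mathbf D(\mathbf S)$ be the district of $Y$ in $\mathcal H[an(XY\mathbf S)]$. Call it *feasible* if $X\notin\mathrm{bl}(\mathbf D(\mathbf S))$. Put $\mathbf D_0=\mathbf D(\emptyset)$ and $\mathbf O_0=\mathrm{bl}(\mathbf D_0)$. This is the set of Smucler et al. (2022); see Kim et al. (2026, Thm. 1).

**Definition 1 (Pruned O-set).** A node of $\mathcal H$ outside $\mathbf O_0$ is *exposed* if it is $X$ or is d-connected to $X$ given $\mathbf O_0$. An observed node $v$ is *costly* if $\{v\}\cup\overline{pa}(v)$ contains an exposed node. For $0\le r\le\infty$, let $\mathbf D_r$ be the set of nodes joined to $\mathbf D_0$ by a bidirected path with at most $r$ edges and no costly node. The *pruned O-set* is $\mathbf O_r=\mathrm{bl}(\mathbf D_r)$.

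**Lemma 1 (Obstructions to optimality).** *Suppose that a valid set exists.*

*(a) Each $\mathbf O_r$ is valid, is contained in $\mathbf O$, and minimizes $I_{X;\mathbf Z}$ among valid sets.*

*(b) Graphical optimality holds if and only if no feasible set contains a costly node. In that case $\mathbf O_\infty$ is optimal.*

Part (b) is only a convenient form of the criteria of Runge and Kim et al. Let $\mathbf N_X$ consist of the core district of $X$, the spouses of its members, and $\overline{ch}(X)$. Since $an(XY\mathbf S)\supseteq\mathbf K$, feasible sets avoid $\mathbf N_X$.

**Example A.** Take $X\to Y$ and $X\leftarrow E\to C_m\leftrightarrow\cdots\leftrightarrow C_1\leftrightarrow Y$. The feasible set $YC_1\cdots C_m$ contains the costly node $C_m$, so optimality fails. However large $m$ is, $\mathbf O$ includes the instrument $E$ in order to use $C_m$. In contrast, $\mathbf O_\infty=C_1\cdots C_{m-1}$.

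**Example B.** With $X\to E\to C_m$ in place of $X\leftarrow E\to C_m$, optimality still fails. With $X\to C_m$ or $X\leftrightarrow C_m$ it holds, because then $C_m\in\mathbf N_X$.

### 2.2 Probability of graphical optimality

Write $\bar f=1-e^{-f}$ and
$$a(s)=\frac{(1-\lambda)e^s}{\lambda+(1-\lambda)e^s}.$$
On $[0,c]$, let $(p,q)$ be the largest solution with $p\ge0$ and $0\le q(s)\le\int_0^sa$ of
$$-p'=\lambda(1-e^{-p-q}),\qquad q'=\lambda\bar q+(a-\lambda\bar q)\bar p,\qquad p(c)=q(0)=0.\tag{1}$$
Put $q_\emptyset=0$ and $q_1=q$, and define $q_{12}$ and $q_2$ by
$$q_{12}'=\bar q_{12}+(a-\bar q_{12})\bar p,\qquad q_2'=(1-\lambda)\bar q_{12}+\lambda\bar q_2,\qquad q_{12}(0)=q_2(0)=0.\tag{2}$$

**Definition 2 (Limit core).** A *skeleton* is a directed path from $X$ to $Y$. In the confounded design it also has a trek $X\leftarrow\cdots\leftarrow T\to\cdots\to W$ to a node $W\neq X$ of that path. The interior of the trek avoids the path and contains an observed node. The nodes $X,Y$ are observed, and all nodes have heights in $[0,c]$ that decrease along edges.

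Draw a marked skeleton with density proportional to $\lambda^{\#\text{hidden}}(1-\lambda)^{\#\text{observed}}$ with respect to Lebesgue measure on the heights. Recursively give each node $v$ new parents at the points of a unit-rate Poisson process on $(s_v,c]$, each hidden with probability $\lambda$. The result is the *limit core*.

Let $\mathbf K_Y$ be the set of non-mediators that feed $\mathbf D_0$. Give each core node $k$ a type $\tau(k)\subseteq\{1,2\}$ as follows.

- $1\in\tau(k)$ if $k\ne X$ is observed and exposed, or if $k$ feeds a core district that contains a costly node but not $X$.
- $2\in\tau(k)$ if $k$ is exposed.

**Theorem 1 (Limiting probability).** *Under Assumptions 1, the probability of graphical optimality converges to*
$$\Pi(c,\lambda)=1-\mathbb E\Big[\Big(1-e^{-\sum_{k\in\mathbf K_Y}q(s_k)}\Big)\Big(1-e^{-\sum_{k\in\mathbf K}q_{\tau(k)}(s_k)}\Big)\Big],\tag{3}$$
*where the expectation is over the limit core. Moreover, w.h.p. graphical optimality holds if and only if every costly node in the district of $Y$ lies in $\mathbf N_X$.*

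Thus a polynomial-time test decides the coNP-complete problem correctly w.h.p.

**Definition 3 (Critical degree).** Let $c_*(\lambda)$ be the first positive zero of the solution of
$$\phi''+\lambda\,(a(s)-\lambda)\,\phi=0,\qquad\phi(0)=1,\quad\phi'(0)=-\lambda.$$

**Theorem 2 (Phase transition).**

*(a) $\Pi(c,\lambda)=1$ for $c\le c_*(\lambda)$, and $0<\Pi(c,\lambda)<1$ for $c>c_*(\lambda)$. Further,*
$$\int_0^\infty\frac{dx}{1+2\lambda x+\lambda x^2}\le c_*(\lambda)\le\int_0^\infty\frac{dx}{1-\lambda+2\lambda x+\lambda x^2}.\tag{4}$$

*(b) For fixed $\lambda$, $\Pi(c,\lambda)$ tends to zero at least exponentially fast as $c\to\infty$.*

*(c) If $1/c<\lambda\le1/2$ and $\zeta>0$ solves $\zeta=1-e^{-\lambda c\zeta}$, then*
$$\Pi(c,\lambda)\le1-\Big(1-\frac{e^{-\lambda\zeta c}}{1-\lambda\zeta}\Big)(1-e^{-g}),\qquad g=(1-\lambda)c-\frac{1-e^{-(1-\lambda)\zeta c}}{\zeta}.\tag{5}$$

By (4), $c_*(\lambda)\sim\pi/(2\sqrt\lambda)$ as $\lambda\to0$. A hidden fraction of order $c^{-2}$ is therefore enough to cross the threshold.

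### 2.3 O-set vs. pruned O-set

Fix $\beta\ge1$. A linear Gaussian model on $\mathcal G$ is *bounded* if all absolute edge coefficients and all noise standard deviations lie in $[1/\beta,\beta]$. Runge's linear experiments satisfy this with $\beta=10$. Suprema and infima below range over all bounded models, so the parameters may depend on $(\mathcal G,X,Y)$.

**Theorem 3 (Asymptotic optimality of the pruned O-set).** *For all $c,\lambda$ and every sequence $r_n\to\infty$, including $r_n=\infty$,*
$$\sup L(\mathbf O_{r_n})\to1\quad\text{in probability}.$$
*For fixed finite $r$, the cardinality of $\mathbf O_r$ is bounded in probability.*

**Theorem 4 (Breakdown of the O-set).**

*(a) If $c\le c_*$, then w.h.p. $\mathbf O=\mathbf O_\infty$ is optimal.*

*(b) If $c>c_*$, then for every $t$ there is a $\delta>0$ such that, for all large $n$,*
$$\Pr\big(|\mathbf O|\ge\delta n\ \text{ and }\ \inf L(\mathbf O)>t\big)\ge\delta.$$

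*(c) In the confounded design,*
$$\lim_{c\to\infty}\ \lim_{\epsilon\downarrow0}\ \liminf_{n\to\infty}\ \Pr\big(\inf L(\mathbf O)>1+\epsilon\big)=1.$$

## 3 Numerical values

Runge used two or three edges per node, that is $c\in\{4,6\}$, and three hidden fractions. The table evaluates (4) and (5) at these values, rounded outwards. No simulation is involved.

| $\lambda$ | $c_*(\lambda)$ lies in | $\Pi(4,\lambda)\le$ | $\Pi(6,\lambda)\le$ |
|---|---|---|---|
| 0.3 | [2.16, 2.48] | 0.86 | 0.38 |
| 0.4 | [1.80, 2.18] | 0.65 | 0.26 |
| 0.5 | [1.57, 2.00] | 0.59 | 0.24 |

All six settings are supercritical, and the six limits average less than one half. At $c=6$, (4) shows that hiding 6% of the variables already crosses the threshold.

## 4 Discussion and Conclusions

In these models the high rate of graphical optimality does not persist as the graph grows. The obstructions are long collider paths, and under bounded parameters the distant part of a district carries almost no information about $Y$. The O-set pays for this distant information by conditioning on instruments. The **practical consequence** is to stop collider paths before costly nodes. This loses nothing when an optimal set exists, and asymptotically nothing otherwise.

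There are several **limitations**. Assumptions 1 use independent edges and marks, whereas Runge fixes their numbers and also discards very small effects. The limit is taken at fixed $c$, so it does not contradict his observation at $n\le40$. Conditional effects are not treated. Theorems 1 and 2 carry over to the nonparametric variance with a finite-valued treatment, because Kim et al. (2026) prove that both criteria have the same optimal sets. Theorems 3 and 4 are proved only for linear Gaussian models and give no rate of convergence.

## A Further preliminaries

### A.1 Graph terminology

Recall that $\mathbf Z$ d-separates two sets if and only if it separates them in the moral graph of the ancestors of all three (Lauritzen et al., 1990). We use the following standard fact (compare Richardson, 2003).

**(F)** Let $\mathbf D$ be a district of $\mathcal H[an(XY\mathbf S)]$. The nodes feeding $\mathbf D$, if there are any, form a component of the hidden part of the moral graph, and the neighbours of this component are $\mathbf D\cup\overline{pa}(\mathbf D)$. Since $Y$ has no children, the observed nodes joined to $Y$ by a moral path with hidden interior are exactly $\mathrm{bl}(\mathbf D(\mathbf S))$.

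In any marked DAG, call a node *live* if it has an observed descendant, possibly itself. The *clusters* are the components of the graph formed by the live nodes and the edges between them that have a hidden tail.

Districts are exactly the observed parts of clusters. Indeed, spouses lie in one cluster. Conversely, represent each live hidden node by an observed node that it feeds, and each observed node by itself. The ends of a cluster edge then have representatives that are equal or spouses. The *size* of a cluster will mean its number of hidden nodes.

### A.2 The limit graph

In a *Poisson tree*, each node has new neighbours at the points of a unit-rate Poisson process on $[0,c]$. Higher neighbours are parents and lower ones are children. Nodes are hidden independently with probability $\lambda$. The expected number of directed paths of length $j$ into or out of the root is at most $2c^j/j!$. So almost surely every node has finitely many ancestors, descendants and spouses.

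Give each node $k$ of the limit core children at the points of a unit-rate Poisson process on $[0,s_k)$. Make each of these the root of an independent Poisson tree, called a *branch at $k$*. This defines $\mathcal G^*$ and its reduced graph $\mathcal H^*$, from which the branches at $Y\mathbf M$ are dropped. In either $\mathcal G$ or $\mathcal G^*$, let $B_R$ be the marked subgraph induced by the nodes within distance $R$ of the core.

An observed descendant of the root of a branch is *shallow* if it is the first observed node on its path from the root, and *deep* otherwise. The cluster of the root contains all shallow nodes and no deep node. The branch has *property 1* if a shallow node lies in an infinite cluster of the branch. It has *property 2* if a deep node does.

## B Further theoretical results and proofs

### B.1 Proof of Lemma 1

By (F), $\mathbf D(\mathbf Z)$ is feasible for every valid $\mathbf Z$. Also by (F), if $\mathbf D(\mathbf S)$ is feasible, then both $\mathrm{bl}(\mathbf D(\mathbf S))$ and the set of all observed nodes of $an(XY\mathbf S)\setminus XY$ are valid. In particular $\mathbf O_0$ is valid. Hence $Y$ is not exposed and $\mathbf D_0$ has no costly node.

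Every valid $\mathbf Z$ satisfies
$$I_{X;\mathbf Z}\ge I_{X;\mathbf O_0},\qquad I_{\mathbf Z;Y|X}\le I_{\mathrm{bl}(\mathbf D(\mathbf Z));Y|X}.\tag{S1}$$
For the first inequality, $\mathbf Z'=\mathbf Z\cap\mathbf K$ separates $X$ from $Y$ in the moral graph of $\mathcal H[\mathbf K]$. By (F) it also separates $X$ from $\mathbf O_0\setminus\mathbf Z'$. This d-separation holds in $\mathcal G$ too, since the nodes involved have no ancestors in $Y\mathbf M$. So $I_{X;\mathbf Z}\ge I_{X;\mathbf Z'}=I_{X;\mathbf Z'\mathbf O_0}\ge I_{X;\mathbf O_0}$.

For the second, the moral graphs of $an(XY\mathbf Z)$ in $\mathcal G$ and $\mathcal H$ differ only in edges at $X$. By (F), $X\cup\mathrm{bl}(\mathbf D(\mathbf Z))$ therefore separates $Y$ from the rest of $\mathbf Z$ in $\mathcal G$.

(a) No node of $Y\mathbf O_r$ is exposed, so $\mathbf O_0$ d-separates $X$ from $Y(\mathbf O_r\setminus\mathbf O_0)$. This gives validity and $I_{X;\mathbf O_r}=I_{X;\mathbf O_0}$. A non-exposed node $v\notin\mathbf K$ is separated from $X$ in the moral graph of $an(XYv)$ by $\mathbf O_0$, hence by its superset $\mathbf{vancs}$. Thus $\mathbf D_r\subseteq\mathbf C$.

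(b) **"if":** Every feasible set lies in $\mathbf D_\infty$, so $\mathbf O_\infty$ is optimal by (a) and (S1).

**"only if":** Let $\mathbf Z$ be optimal. We may use unfaithful Gaussian models, since by continuity optimality for the faithful ones extends to them.

Let $\mathbf D=\mathbf D(\mathbf S)$ be feasible, and let $\mathbf V'$ be the valid set of observed nodes of $an(XY\mathbf S)\setminus XY$. Give generic coefficients to the edges inside $an(XY\mathbf S)\setminus X$ and zero to all others. Any $v\in\mathrm{bl}(\mathbf D)$ is joined to $Y$ by a collider path through $\mathbf D$, so $I_{v;Y|\mathbf V'\setminus v}>0$. If $v\notin\mathbf Z$, then
$$J_{\mathbf Z}\le I_{\mathbf V'\setminus v;Y}<I_{\mathbf V';Y}=J_{\mathbf V'},$$
a contradiction. So $\mathbf Z$ contains $\mathrm{bl}(\mathbf D)$ for every feasible $\mathbf D$, and in particular contains $\mathbf O_0$.

Now give zero coefficients to the edges into $Y$ and generic ones to the rest. Then $J_{\mathbf Z}\ge J_{\mathbf O_0}$ forces $I_{X;\mathbf Z\setminus\mathbf O_0|\mathbf O_0}=0$. Hence $\mathbf Z$ has no exposed node, and no feasible set has a costly one. ∎

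### B.2 Further lemmas

**Lemma B.1 (Local limit).** *The graphs $\mathcal G$ and $\mathcal G^*$ can be coupled so that, for every fixed $R$, their balls $B_R$ agree w.h.p., ignoring heights.*

*Proof.* Both designs are events about the core. Build $an(Y)$ by scanning upwards from $Y$, revealing for each node only its first edge into the current set. The current cardinality $m$ increases with probability at most $mc/n$ in each step. Hence the final cardinality satisfies
$$\mathbb E[m(m+1)\cdots(m+j-1)]\le j!\,(1+jc/n)^n\le j!\,e^{jc}.\tag{S2}$$
Unrevealed pairs remain independent. So the probability that $X\in an(Y)$, that $m>m_0$, and that the core has at least $m-1+j$ edges is $O(n^{-1-j})\,\mathbb E[m^{2j+1};m>m_0]$.

A fixed marked core with $m$ nodes and $e$ edges has probability of order $n^{m-e-2}$. Among cores with the same $m-e$, the limiting density of the heights is proportional to
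$$\lambda^{\#\text{hidden}}(1-\lambda)^{\#\text{observed}}\prod_ve^{-(c-s_v)},\tag{S3}$$
where the exponentials exclude further parents.

An invalid empty set requires a trek as in Definition 2, and hence a cycle. So the conditioned core has tight cardinality. It is w.h.p. a tree in the plain design and unicyclic in the confounded design. Counting edges shows that it is a skeleton with in-trees attached. A unicyclic core of this form has a valid set exactly when the trek has an observed interior node. The density (S3) is the product of the skeleton density and the probability density of the Poisson in-trees, as in Definition 2.

Given the core, no outside edge enters it, and all remaining edges and marks are independent. Breadth-first exploration and the Poisson approximation of binomial variables give convergence of each $B_R$ in total variation. A diagonal argument gives the coupling. ∎

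We use this coupling throughout. Any fact about $\mathcal G^*$ that is almost surely decided by some finite ball *transfers* to $\mathcal G$ w.h.p. This covers the ancestors, descendants and spouses of finite sets, and all finite districts meeting such sets.

**Lemma B.2 (Survival equations).** *At a node of height $s$, the numbers of branches with property 1, with property 2, and with at least one of them are Poisson with means $q(s)$, $q_2(s)$ and $q_{12}(s)$. The number of hidden parents of a live node through which its cluster continues forever is Poisson with mean $p(s)$. If $c\le c_*$, these functions vanish. If $c>c_*$, then $p+q>0$ on all of $[0,c]$.*

*Proof.* The probability $a(s)$ that a root at height $s$ is live solves $1-a(s)=\lambda\exp(-\int_0^sa)$, which gives the stated formula.

A cluster continues from a hidden parent through hidden parents or live children. This gives the first equation in (1). A child continues the cluster in one of two disjoint ways. Either it is hidden and has a continuing child, which has probability $\lambda\bar q$ and implies that it is live. Or this fails, but it is live and has a continuing parent. This gives the second equation.

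On the domain $0\le p\le\lambda(c-s)$, $0\le q\le\int_0^sa$, we have $a-\lambda\bar q\ge1-\lambda$. So the integral form of (1) is a monotone map of this domain into itself. Its $j$th iterate from the top element gives the means for continuing $j$ further steps. By König's lemma the iterates decrease to the means for continuing forever. These therefore form the largest solution, and they dominate every subsolution. This is the usual argument for multi-type branching processes (see Bollobás et al., 2007).

A branch has property 1 or 2 if a branch at its root does, or otherwise if its root is live and has a continuing parent. It has property 2 if its root is observed and has a branch with either property, or if its root is hidden and has a branch with property 2. This gives (2).

Put $\psi=-\phi-\phi'/\lambda$. Then
$$-\phi'=\lambda(\phi+\psi),\qquad\psi'=a\phi+\lambda\psi,\qquad\psi(0)=0,$$
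which is the linearization of (1). We have $\psi>0$ on $(0,c_*]$. The ratio $x=\psi/\phi$ solves $x'=a+2\lambda x+\lambda x^2$ with $x(0)=0$, and it blows up exactly at $c_*$. Since $1-\lambda\le a\le1$, this proves (4).

Let $c\le c_*$. Write (1) as $-p'=\lambda(p+q)-e_1$ and $q'=ap+\lambda q-e_2$. Here $e_1,e_2\ge0$, and $e_1>0$ wherever $p+q>0$. Direct differentiation gives $(p\psi-q\phi)'=e_1\psi+e_2\phi$, so
$$\int_0^c(e_1\psi+e_2\phi)=-q(c)\phi(c)\le0.$$
Hence $p=q=0$, and $q_{12}=q_2=0$ by (2).

Let $c>c_*$ and $\gamma=c_*/c<1$. Near zero, the right sides of (1) are at least $\gamma$ times their linearizations. Since $a$ is increasing, $\epsilon(\phi(\gamma s),\psi(\gamma s))$ is a subsolution for small $\epsilon>0$. So $(p,q)$ is not identically zero. By uniqueness for initial value problems, $p$ and $q$ have no common zero. ∎

The next proof is a sprinkling argument in the manner of Alon et al. (2004).

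**Lemma B.3 (Unique giant cluster).** *Let $c>c_*$, and consider the unconditioned random DAG on $n-O(1)$ nodes. Let $\mathbf L_j$ be the set of hidden nodes in clusters of size at least $j$ other than the largest. Then $\lim_j\limsup_n\mathbb E|\mathbf L_j|/n=0$. The largest cluster has size $(\theta+o_P(1))n$ for some $\theta>0$.*

*Proof.* Let $\theta$ be the probability that the root of a Poisson tree, at uniform height, is hidden and lies in an infinite cluster. Then
$$\theta=\frac1c\int_0^c\big[\lambda\bar q(1-\bar p)+(a-1+\lambda)\bar p\big]>0.$$

Keep each edge with probability $\gamma<1$. This can only shrink clusters. It multiplies the right sides of (1) by $\gamma$ and replaces $a(s)$ by $a(\gamma s)$. We first show that the corresponding $\theta_\gamma$ tends to $\theta$ as $\gamma\uparrow1$.

Both right sides $F$ of (1) satisfy $F(tp,tq)>tF(p,q)$ for $0<t<1$ and $p+q>0$. Indeed, $1-e^{-tx}>t(1-e^{-x})$ for $x>0$. Also, as a function of $(\bar p,\bar q)$, each $F$ is strictly increasing and is a linear form minus $\lambda\bar p\bar q$. By compactness of $[0,c]$, the pair $(tp,tq)$ is a subsolution of the thinned system once $\gamma$ is close to one. So the thinned solutions converge to $(p,q)$, and $\theta_\gamma\to\theta$.

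Fix $\epsilon>0$. Let $\mathbf A_j\supseteq\mathbf A_j^\gamma$ be the sets of hidden nodes in clusters of size at least $j$ before and after thinning. By local convergence, $|\mathbf A_j|/n$ and $|\mathbf A^\gamma_j|/n$ converge in probability to constants, and these decrease to $\theta$ and $\theta_\gamma$ as $j\to\infty$. Choose $\gamma$ so that $\mathbb E|\mathbf A_j\setminus\mathbf A^\gamma_j|\le\epsilon n$ for large $j$ and then large $n$.

Given the thinned graph, each absent edge is restored independently with probability at least $(1-\gamma)c/n$. Any edge between two live hidden nodes merges their clusters. Consider splits of the thinned clusters of size at least $j$ into two groups, each of total size at least $\epsilon n$. The probability that some such split is crossed by no merging edge is at most
$$2^{n/j}e^{-(1-\gamma)c\epsilon^2n},$$
which tends to zero for large $j$. So w.h.p. one cluster contains all but $3\epsilon n$ nodes of $\mathbf A_j^\gamma$. Both claims follow. ∎

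**Lemma B.4 (Gluing).** *Let $c>c_*$ and fix $R\ge1$. W.h.p. the following holds whenever $des(\mathbf K)\subseteq B_{R-1}$. Each observed $v\in B_R$ whose district $\mathbf E$ in $\mathcal H^*$ is infinite is joined in $\mathcal H$ to the largest cluster of $\mathcal G-B_R$ by a bidirected path whose nodes in $B_R$ belong to $\mathbf E$.*

*Proof.* Take an infinite bidirected path from $v$ in $\mathcal H^*$. Only finitely many of its underlying treks meet $B_R$, so it reaches a node $u$ in an infinite cluster of $\mathcal G^*-B_R$. Choose a constant $R'$ such that, with probability at least $1-\epsilon$, the ball $B_{R'}$ contains for every such $v$ the path to $u$ and a hidden node of this cluster.

For each fixed $j$, transfer shows that w.h.p. the cluster of $u$ in $\mathcal G'=\mathcal G-B_R$ has size at least $j$. If it is not the largest, then some edge joins $B_R$ to the $R'$-neighbourhood of $\mathbf L_j$ in $\mathcal G'$.

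Given $B_R$, the graph $\mathcal G'$ is an unconditioned random DAG. The edges between $B_R$ and $\mathcal G'$ are independent of it and have probability at most $c/n$ each. Cardinalities of balls of radius $R'$ have bounded second moments. By Cauchy–Schwarz, the neighbourhood has expected cardinality $O((n\,\mathbb E|\mathbf L_j|)^{1/2})$. So the conditional probability of such an edge is $O(|B_R|(\mathbb E|\mathbf L_j|/n)^{1/2})$. Let $n\to\infty$, then $j\to\infty$, and then $\epsilon\to0$. ∎

Call a district of $\mathcal H^*$ *barred* if it meets $X\cup\overline{ch}(X)$. Let $\mathcal E_Y$ be the event that the district of $Y$ in $\mathcal H^*$ is infinite. Let $\mathcal E_X$ be the event that some infinite district that is not barred contains a costly node.

**Lemma B.5 (Districts of the limit graph).** *In $\mathcal H^*$ there are finitely many costly nodes. None lies in the district of $Y$, and those in barred districts lie in $\mathbf N_X$. The expectation in (3) equals $\Pr(\mathcal E_X\cap\mathcal E_Y)$.*

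*Proof.* The core is ancestral and contains $\mathbf O_0$. So a path from $X$ that is open given $\mathbf O_0$ stays directed once it leaves the core. Consequently an observed node in a branch at $k$ is costly exactly when it descends from $k$ and $k$ is exposed. All costly nodes lie in the finite set $des(\mathbf K)$.

Since $Y$ is not exposed, a core node is exposed exactly when it is joined to $X$ in the moral graph of $\mathcal H[\mathbf K]$ by a path avoiding $\mathbf O_0$. For an exposed hidden node $k$, apply (F) to the last observed node on such a path. It follows that the core district fed by $k$ contains a costly node.

Each branch is attached by a single edge. So a district that meets $des(\mathbf K)$ is the observed part of one of the following.

1. A core district, together with the root clusters of the branches at the nodes feeding it. It has a costly node if and only if the core district does. It is barred if and only if it contains $X$.
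2. The root cluster of a branch at an observed node $k$. It has a costly node if and only if $k$ is exposed. It is barred if and only if $k=X$.
3. The cluster of a deep node in a branch at $k$. It has a costly node if and only if $k$ is exposed. It is never barred.

As $\mathbf D_0$ has no costly node, neither has the district of $Y$. A node of $des(\mathbf K)$ in a barred district is either in the core district of $X$ or shallow, and in both cases it lies in $\mathbf N_X$.

Finally, $\mathcal E_Y$ occurs if and only if some branch at $\mathbf K_Y$ has property 1. By the list, $\mathcal E_X$ occurs if and only if some branch at a node $k$ has a property in $\tau(k)$. Since $\tau=\emptyset$ on $\mathbf K_Y$, the two events are independent given the core. Lemma B.2 gives their probabilities. ∎

### B.3 Proof of Theorem 1

**Suppose that $\mathcal E_X\cap\mathcal E_Y$ fails.** If $\mathcal E_Y$ fails, the district of $Y$ is finite and has no costly node. If $\mathcal E_X$ fails, each costly node lies in $\mathbf N_X$ or in a finite district without $Y$. Both facts transfer. So w.h.p. every costly node in the district of $Y$ in $\mathcal H$ lies in $\mathbf N_X$. By Lemma 1 this condition implies graphical optimality.

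**Suppose that $\mathcal E_X\cap\mathcal E_Y$ occurs.** We may assume $c>c_*$. In $\mathcal H^*$, let $\mathbf E$ be the district of $Y$, and let $\mathbf E'$ be an infinite district that is not barred and contains a costly node $d$. The district $\mathbf E$ is not barred either, since the nodes of $X\cup\overline{ch}(X)$ are costly. We will join $Y$ to $d$ in $\mathcal H$ by a path whose ancestors do not destroy feasibility.

Let $\mathbf W$ be the set of nodes of $an(X\mathbf E\mathbf E')$ that lie in barred districts. This set is finite. To see this, take a ball $B\supseteq des(\mathbf K)$. It meets $\mathbf E$, $\mathbf E'$ and all barred districts. Each component outside $B$ is attached by one edge, so it meets at most one cluster that also meets $B$. Hence every directed path from $\mathbf W$ to $X\mathbf E\mathbf E'$ meets $B$, and $\mathbf W\subseteq an(B)$.

Let $\mathbf W^+$ consist of those spouses of $\mathbf W$ and members of $\overline{ch}(X)$ that are not in $\mathbf W$. These nodes lie in barred districts, so $des(\mathbf W^+)$ is disjoint from $X\mathbf E\mathbf E'$. Choose a constant $R$ such that, except with probability $\epsilon$, the ball $B_{R-1}$ contains $des(\mathbf K)$ and the finite set $des(an(\mathbf W))\supseteq des(\mathbf W^+)$.

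By Lemma B.4, w.h.p. $\mathcal H$ has a bidirected path from $Y$ to $d$ whose node set $\mathbf S$ meets $B_R$ only in $\mathbf E\mathbf E'$. Thus $XY\mathbf S$ avoids $des(\mathbf W^+)$, and so $an(XY\mathbf S)$ avoids $\mathbf W^+$. Within $an(XY\mathbf S)$, the set $\mathbf W$ therefore contains $X$ and all members of $\overline{ch}(X)$, and is closed under taking spouses. As $Y\notin\mathbf W$, the set $\mathbf D(\mathbf S)$ is feasible. It contains $d$, so optimality fails by Lemma 1.

Let $\epsilon\to0$ and apply Lemma B.5. ∎

### B.4 Proof of Theorem 2

Lemma B.2 gives (4), and also $\Pi=1$ for $c\le c_*$. The sums in (3) are finite, so $\Pi>0$.

Let $c>c_*$, and let $\zeta>0$ be any lower bound for $1-e^{-p-q}$ on $[0,c]$. Then $p(s)\ge\lambda\zeta(c-s)$. Since $q_{12}\ge q$ and $a\ge1-\lambda$, (2) gives
$$q_{12}'\ge(1-\lambda)(1-e^{-p-q_{12}})\ge(1-\lambda)\zeta.$$

Condition on the skeleton. The other neighbours of each skeleton node form a unit-rate Poisson process on $[0,c]$ and are roots of independent Poisson trees. The parents of $Y$ alone produce $\mathcal E_Y$ with probability $\bar p(s_Y)$.

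The event $\mathcal E_X$ occurs if an observed neighbour of $X$ off the skeleton has a branch with property 1 or 2. Indeed, such a parent has type $\{1,2\}$, and such a child gives $X$ a branch with property 2. The number of these neighbours is Poisson with mean $(1-\lambda)\int_0^c\bar q_{12}\ge g>0$, with $g$ as in (5). Writing $z=c-s_Y$, we obtain
$$1-\Pi\ge(1-\mathbb Ee^{-\lambda\zeta z})(1-e^{-g})>0.$$
This completes (a).

The density of $z$ is proportional to $f(z)=\sum_jA_jz^{j-1}/(j-1)!$. Here $A_j$ is the total weight of the marked skeletons on $j$ nodes together with an ordering of their heights. Appending a new lowest node as $Y$, and giving the old $Y$ either mark, is injective and preserves total weight. So $A_{j+1}\ge A_j$, whence $f'\ge f$ and $f(z)e^{-z}$ is nondecreasing. Therefore
$$\mathbb Ee^{-\lambda\zeta z}\le\frac{\int_0^ce^{(1-\lambda\zeta)z}dz}{\int_0^ce^zdz}\le\frac{e^{-\lambda\zeta c}}{1-\lambda\zeta}.$$
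Thus (5) holds for every such lower bound $\zeta$.

(b) Fix $c_0>c_*$. The solution for $c_0$, extended by constants, is a subsolution for each $c>c_0$. So one $\zeta$ serves for all $c\ge c_0$, and (5) decays exponentially.

(c) For $\lambda\le1/2$, (4) gives $c_*\le1/\lambda<c$. Moreover $(p+q)'=(a-\lambda)\bar p\ge0$, so $\zeta_0=\bar p(0)>0$ is a lower bound. From $p(0)\ge\lambda c\zeta_0$ we get $\zeta_0\ge1-e^{-\lambda c\zeta_0}$. Hence $\zeta_0$ is at least the root named in (c), and that root is a lower bound too. ∎

### B.5 Proof of Theorem 3

**A bound for any graph.** For each observed node $v$ of $\mathcal H$, substitute the equations of the hidden nodes into that of $v$. Let $\xi_v$ be the resulting noise part. It is the noise of $v$ plus a combination of the noises of the nodes feeding $v$. The difference $v-\xi_v$ is linear in $\overline{pa}(v)$, together with $X$ if $v=Y$.

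The covariance matrix $\Omega$ of $\xi$ satisfies $\Omega\succeq\beta^{-2}I$, and its off-diagonal entries vanish except between spouses. Also $|\Omega_{uv}|\le\Omega^+_{uv}$, where $\Omega^+$ is the value of $\Omega$ when all parameters equal $\beta$.

Let $w$ minimize $w^\top\Omega w$ subject to $w_Y=1$, with minimum $V$. Then $V$ is the variance of $Y$ given all other observed nodes of $\mathcal H$, so $V\le\operatorname{Var}(Y|X\mathbf Z)$ for every valid $\mathbf Z$. Further, $\|w\|^2\le\beta^2V$, and $\Omega w$ equals $V$ at $Y$ and zero elsewhere.

Let $\chi$ be supported in $\mathbf D_r$ with $\chi_Y=1$. Then $\sum_u\chi_uw_u\xi_u$ is $Y$ minus a linear function of $X\mathbf O_r$. Its variance is
$$\sum_{u,v}\Omega_{uv}w_uw_v\chi_u\chi_v=V-\frac12\sum_{u,v}\Omega_{uv}w_uw_v(\chi_u-\chi_v)^2.$$
This is a discrete form of the IMS localization formula (Cycon et al., 1987). By Lemma 1(a), $\mathbf O_r$ maximizes $\operatorname{Var}(X|\mathbf Z)$. Using $2|w_uw_v|\le w_u^2+w_v^2$, we get
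$$L(\mathbf O_r)\le\frac{\operatorname{Var}(Y|X\mathbf O_r)}{V}\le1+\frac{\beta^2}{2}\max_u\sum_v\Omega^+_{uv}(\chi_u-\chi_v)^2.\tag{S4}$$

The row sums $\Gamma_u=\sum_v\Omega^+_{uv}$ are unbounded, so we let $\chi$ vary only where they are small. Bordenave et al. (2011) use a related idea for adjacency operators of random trees.

**Regular nodes.** Fix an integer $k$ and put $N=(k!)^{1/3}$. Call a node *regular* if its ball of radius $4k$ has at most $N$ nodes and contains no directed path with $k$ edges. We claim that, for large $k$, almost surely every infinite path away from the root of a branch has infinitely many regular nodes.

Consider a long path with independent Poisson trees attached to its nodes, and independent uniform heights. The ball around a middle node has expected cardinality at most $C^k$, for some $C=C(c)$. If it has at most $N$ nodes, it contains at most $N^2$ oriented paths. Each one with $k$ edges is directed with probability $1/(k+1)!$. So the node is irregular with probability
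$$\delta_k\le(C^k+1)(k!)^{-1/3}.$$

Put $\ell=8k+1$. Balls around path nodes at spacing $\ell$ are independent. So the expected number of paths of length $(m+1)\ell$ from the root that are irregular at depths $i\ell,(i+1)\ell,\dots,m\ell$ is $c^{(m+1)\ell}\delta_k^{m-i+1}$. For large $k$ we have $c^\ell\delta_k<1$, and this number tends to zero as $m\to\infty$ for each $i\ge1$. The claim follows.

**The cutoff.** A trek through a regular node has fewer than $2k$ edges. Let $u$ be one of its ends. All directed paths into $u$, and all directed paths out of ancestors of $u$, have fewer than $k$ edges and stay in the ball of the regular node. Hence $\Gamma_u\le\Gamma$ for a constant $\Gamma=\Gamma(k,\beta)$.

Call a bidirected edge *good* if both its ends satisfy $\Gamma_u\le\Gamma$. The treks underlying an infinite bidirected path of $\mathcal H^*$ contain an infinite path in some branch. So every infinite bidirected path has a good edge. By König's lemma, the other edges form finite components.

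Let $h(u)$ be the least number of good edges on a bidirected path from $Y$ to $u$. Put $\chi=\max(0,1-h/m)$, and $\chi=0$ outside the district of $Y$. The support of $\chi$ is finite and connected, and it has no costly node by Lemma B.5. Only good edges contribute to (S4), so the maximum there is at most $\Gamma/m^2$.

These facts transfer to $\mathcal G$, and w.h.p. the support lies in $\mathbf D_{r_n}$. So w.h.p. $\sup L(\mathbf O_{r_n})\le1+\beta^2\Gamma/(2m^2)$, and $m$ is arbitrary. For fixed $r$, the set $\mathbf O_r$ is finite in $\mathcal G^*$, which gives the statement on cardinality. ∎

### B.6 Proof of Theorem 4

(a) By Lemmas B.2 and B.5, w.h.p. the district of $Y$ has no costly node. It then equals both $\mathbf D_\infty$ and $\mathbf C$, and Lemma 1 applies.

For (b) and (c), work on $\mathcal E_Y$. Let $E_1,\dots,E_m$ be the observed parents of $X$ off the skeleton that have a branch with property 1. Taking $R$ large in Lemma B.4 joins $Y$ to the largest cluster of $\mathcal G-B_R$, and through it to a shallow node of each such branch.

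Every node used is non-exposed or lies in a branch at some $E_i\in\mathbf{vancs}$. A path from $X$ that is open given $\mathbf{vancs}$ stays directed after leaving the core, and it cannot leave at $E_i$. So all these nodes belong to $\mathbf C$. Hence $\mathbf O$ contains $E_1,\dots,E_m$ and all observed nodes of the largest cluster.

Every hidden node of that cluster is an ancestor of one of its observed nodes. By Lemma B.3 and Cauchy–Schwarz, w.h.p. $(\theta n/2)^2\le|\mathbf O|\sum_v|an(v)|^2$, with ancestors taken in $\mathcal G-B_R$. By (S2), $n/|\mathbf O|$ is therefore bounded in probability on $\mathcal E_Y$.

Each $an(E_i)$ is joined to the rest of the core only by the edge $E_i\to X$, with coefficient $b_i$, say. So the $E_i$ are independent of each other and of $(\mathbf O_0,\,X-\sum_ib_iE_i)$. Conditioning on them lowers $\operatorname{Var}(X|\mathbf O_0)$ by at least $m\beta^{-4}$. Section B.5 shows that $\operatorname{Var}(Y|X\mathbf O_\infty)\le(1+o_P(1))\operatorname{Var}(Y|X\mathbf O)$ uniformly over bounded models. Comparing $\mathbf O$ with $\mathbf O_\infty$ gives, uniformly,
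$$L(\mathbf O)\ge(1-o_P(1))\Big(1+\frac{m\beta^{-4}}{\operatorname{Var}(X|\mathbf O_0E_1\cdots E_m)}\Big).\tag{S5}$$

(b) Take the core consisting of $X\to Y$, one hidden parent of $Y$, and $m$ observed parents of $X$. In the confounded design add an observed common parent of $X$ and $Y$. With positive probability this is the limit core, and the hidden parent and the $m$ parents all have branches with property 1. The denominator in (S5) is then at most $\beta^2$. Choose $m>t\beta^6$.

(c) The denominator in (S5) is bounded in terms of $\beta$ and the core. Also $\Pr(\mathcal E_Y)\to1$ as $c\to\infty$, by Theorem 2(b). So it suffices to show that $\Pr(m\ge1)\to1$.

Given the skeleton, $m$ is Poisson with mean $(1-\lambda)\int_{s_X}^c\bar q$. By the subsolution in B.4(b), $\bar q$ is bounded away from zero on $[c_0,c]$, uniformly in $c$. It remains to show that $c-s_X\to\infty$ in probability.

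Summing over the interior nodes of a directed path from height $s$ to height $s'$ gives the weight $e^{s-s'}$. Requiring an observed node on the trek contributes a factor between $1-\lambda$ and $1$. So, within constant factors, the heights $s_T>s_X>s_W$ have density proportional to $e^{2s_T-s_W}$. Hence $c-s_T$ and $s_W$ are bounded in probability, and between these two heights $s_X$ has a density within a constant factor of uniform. Thus $c-s_X\to\infty$ in probability. ∎
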